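# Exact Reconstruction of Random Digital Images from a Constant Number of DFT Sign Bits per Pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a digital image can be recovered with no error from the signs of the real part of its zero-padded discrete Fourier transform (DFT), using a bounded number of bits per pixel. We show that it can when the $M\times M$ pixels are i.i.d. with a known law on $\{0,\dots,255\}$ and the DFT size $N$ is a power of two. There is a constant $r$, depending only on the pixel law, such that $N\ge rM$ gives exact recovery with probability tending to one as $M\to\infty$. No dither is used. The samples may be noiseless, or may carry i.i.d. additive noise of any fixed known law. In the noiseless case, all but a vanishing fraction of 8-bit images are the only 8-bit image with their sign pattern. The number of bits is optimal up to a constant factor. The constant $r$ is not explicit, and the decoder includes an exhaustive search.

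## I. Introduction

The sign of a Fourier transform retains a great deal of information about an image. Curtis, Oppenheim, and Lim [2] proved that the sign of the real part, known at every frequency, determines most images up to scale. Zakhor and Oppenheim [3] studied reconstruction from finitely many level crossings. These uniqueness results use real-valued crossing locations, and they do not bound the number of bits that must be read.

Bounds in terms of bits have mostly relied on dither or noise. Examples are the works of Cvetković and Daubechies [4], Kumar and Prabhakaran [5], and Dirksen and Mendelson [6]. Goyal and Kumar [1] considered the signs of a noisy $N\times N$ DFT of an $M\times M$ image, and gave an error bound of order $M^2/N^2$. Its constant involves the minimum of the noise density over the range of the DFT, so for a fixed noise law it deteriorates as the image grows. Their experiments nevertheless reach a PSNR of 37 to 40 dB with 256 signs per pixel, weak noise, and no dither.

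A digital image is itself a finite string of bits, so one can ask for more than a small error. *Does a bounded number of DFT signs per pixel determine the image exactly?*

Two lines of work come close to this question. Levinson, Markel, and Triantafillou [7] and Levinson and Viviano [8] recover binary and integer images exactly from few DFT coefficients, but each coefficient is known to high precision. Baum and Lyuu [9] proved that $O(n)$ signs of linear measurements identify a vector in $\{\pm1\}^n$, but their measurement vectors are drawn independently at random. Here the measurements are deterministic and each yields one bit. We know of no earlier exact recovery result in this setting.

In this work we answer the question affirmatively for images with i.i.d. pixels and DFT sizes that are powers of two (Theorem IV.2). The decoder first finds an approximation of the image, and then searches the digital images near it.

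The main difficulty is in the second stage. An integer perturbation whose transform has size $\delta$, relative to that of the image, is detected only at frequencies where the transform of the image falls in a narrow interval. There are at most $\exp(C\delta^2M^2\log^2(1/\delta))$ such perturbations, and we need a failure probability that beats this count. We obtain it by passing to a coset of a subgroup of the frequency grid. On that coset the pixels alias into independent sums, and each sum contains a Gaussian component. In effect, the image dithers itself.

Several tools come from earlier work. Lemma 1 uses von Neumann dimension [10] and a perturbation modelled on the general position argument for algebraic curves. Lyons and Zhai [11] proved a related uniqueness theorem for the complex zeros of Gaussian analytic functions. Lemma 3 is a limit theorem of Salem–Zygmund type [13]. Lemma 4 uses Maurey's empirical method, as in [14], and Lemma 5 adapts the differencing argument of Konyagin and Schlag [15]. Lemma 7 includes an elementary form of restricted invertibility [16].

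**Paper outline:** Section II gives the model and Section III the decoder. Section IV proves the theorems, using lemmas from the Appendix. Section V concludes.

**Notation:** We write $n=M^2$, $\mathbf 1$ for the all-ones image, and $\|\cdot\|$ for the Euclidean or Hilbert norm. The distance from $t$ to the nearest integer is $\|t\|_{\mathbb T}$. We set $\operatorname{sgn}t=1$ if $t>0$ and $-1$ otherwise. Positive constants $c,C$ depend only on the pixel law and may change from line to line.

## II. Signal and sampling model

For a real array $h$ indexed by $k\in\{0,\dots,M-1\}^2$, the real part of its Fourier transform is
$$u_h(\theta)=\sum_k h_k\cos(k\cdot\theta).$$
Let $N\ge 8M$ be a power of two, and let $G_N=(2\pi/N)\{0,\dots,N-1\}^2$. As in the one-bit model of [1], but without dither, we record
$$Y(\theta)=\operatorname{sgn}\big(u_g(\theta)+W(\theta)\big),\qquad \theta\in G_N .$$

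**Assumption 1.** The pixels of $g$ are i.i.d. with a fixed known law on $\{0,\dots,255\}$. This law has mean $\mu$ and variance $\sigma^2>0$.

**Assumption 2.** The variables $W(\theta)$ are i.i.d. and independent of $g$. Their law is known and does not depend on $M$. It is otherwise arbitrary, and $W=0$ is allowed.

Put $g^\circ=g-\mu\mathbf 1$. Let $N_0$ be the power of two in $[8M,16M)$, and define
$$G^*=\{2\pi(j_1,j_2)/N_0\in G_{N_0}:\ j_1\text{ odd}\}\subset G_N .$$
A trigonometric polynomial of degree less than $4M$ in each variable has the same average over $G^*$, over $G_N$, and over the torus. In particular,
$$\tfrac12\|h\|^2\le \operatorname{avg}u_h^2\le\|h\|^2. \tag{1}$$

## III. Proposed Signal Reconstruction Algorithm

Let $f$ be the centred stationary Gaussian field on $\mathbb R^2$ with covariance
$$K(x)=\int_{[0,1]^2}\cos(\xi\cdot x)\,d\xi .$$
It describes $u_{g^\circ}$ near a typical frequency, at scale $1/M$. By Lemma 2, for each $\epsilon>0$ there are points $x_1,\dots,x_s$ and a table $\psi:\{\pm1\}^s\to\mathbb R$ with
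$$\mathbb E\big[f(0)-\psi(\operatorname{sgn}f(x_1),\dots,\operatorname{sgn}f(x_s))\big]^2<\epsilon. \tag{2}$$
The points and the table do not depend on $M$.

**Algorithm 1** (input: $Y$, $\epsilon$).

*First stage.*

1. Let $\omega_i$ be a point of $(2\pi/N)\mathbb Z^2$ nearest to $x_i/M$. For $\theta\in G_N$ set
$$\tilde u(\theta)=\frac{\sigma M}{\sqrt2}\,\psi\big(Y(\theta+\omega_1),\dots,Y(\theta+\omega_s)\big).$$
2. Let $\tilde h$ minimize $\operatorname{avg}_{G_N}(u_h-\tilde u)^2$, and set $\tilde g=\mu\mathbf 1+\tilde h$.

*Second stage.*

3. Let $\mathcal L$ be the set of images $g'\in\{0,\dots,255\}^{M\times M}$ with
$$\|g'-\tilde g\|^2\le\epsilon\sigma^2n,\qquad \operatorname{avg}u_{g'-\mu\mathbf 1}^4\le\sigma^4n^2 .$$
4. Output an element of $\mathcal L$ that maximizes the likelihood of the bits on $G^*$. If $\mathcal L$ is empty, output any image.

## IV. Theoretical Result on the Error in Reconstruction

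### A. Error bound for the first stage

**Theorem IV.1.** *For every $\epsilon>0$ there is an $r\geq 8$ such that, under Assumptions 1 and 2, $\mathbb P(g\in\mathcal L)\to1$ as $M\to\infty$ with $N\ge rM$.*

*Proof.* The left side of (2) is continuous in the points $x_i$. Choose $r$ so that (2) persists when each point moves by at most $5/r$. We have $|M\omega_i-x_i|\le5/r$. It is enough to argue along subsequences, so we may assume that each $M\omega_i$ converges.

For $\theta$ uniform on $G_N$, the quantity $(\mu u_{\mathbf 1}(\theta)+W(\theta))/M$ tends to zero in probability. By the proof of Lemma 3, $u_{g^\circ}(\theta)/M$ has a nondegenerate Gaussian limit. Hence $Y$ differs from $\operatorname{sgn}u_{g^\circ}$ on a vanishing expected fraction of the grid. Since $\psi$ is bounded, this changes $\tilde u/M$ by $o(1)$ in mean square.

Lemma 3 and (2) now give, with probability tending to one,
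$$\operatorname{avg}_{G_N}(\tilde u-u_{g^\circ})^2\le\epsilon\sigma^2n/2 .$$
Step 2 is an orthogonal projection, so (1) gives $\|\tilde g-g\|^2\le\epsilon\sigma^2n$. Lemma 3 also gives $\operatorname{avg}u_{g^\circ}^4/(\sigma^4n^2)\to3/4$ in probability. ∎

### B. Exact reconstruction

**Theorem IV.2.** *For every pixel law in Assumption 1 there are constants $\epsilon>0$ and $r$ with the following property. For every noise law in Assumption 2, Algorithm 1 outputs $g$ with probability tending to one as $M\to\infty$, where $N\ge rM$ is a power of two.*

*Proof.* Throughout, $M$ is large and averages are over $G^*$.

*Step 1: sorting the possible errors.* Define
$$w(\theta)=(2-2\cos\theta_1)(2-2\cos\theta_2),\qquad v_h=w\,u_h .$$
The weight $w\in[0,16]$ suppresses the frequencies where the mean of the image dominates.

Let $h\neq0$ be an integer array with entries in $[-255,255]$. Then $v_h$ is a nonzero even trigonometric polynomial with frequencies in $[-M,M]^2$. Its Fourier coefficients $\operatorname{avg}[v_h(\theta)\cos(k\cdot\theta)]$ lie in $\frac12\mathbb Z$ and are bounded by $16\cdot255$. Therefore $\operatorname{avg}|v_h|\ge1/2$.

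For $\delta$ a power of two, let $\mathcal H_\delta$ be the set of such arrays with
$$\delta/2<\operatorname{avg}|v_h|/M\le\delta,\qquad \operatorname{avg}u_h^4\le16\sigma^4n^2 .$$
This set is empty unless $\delta\ge1/(2M)$.

Let $\delta_0$ be a small power of two, depending only on the pixel law. Choose $\epsilon$ with $32\sigma\sqrt\epsilon\le\delta_0$, and take $r$ from Theorem IV.1. By (1), the difference of two distinct elements of $\mathcal L$ lies in some $\mathcal H_\delta$ with $\delta\le\delta_0$. It thus suffices to show that, with probability tending to one, $g+h$ has smaller likelihood than $g$ for every such $h$.

*Step 2: frequencies at which $h$ is visible.* Fix $h\in\mathcal H_\delta$ and put $y=|v_h|/M$. Let $\mathcal E=\{\theta\in G^*:|u_{\mathbf 1}(\theta)|>M\}$.

Since $|u_{\mathbf 1}|\le4/\sqrt w$, on $\mathcal E$ we have $w<16/n$, and hence $|v_h|\le16\cdot255$. One factor of $w$ is less than $4/M$ there, so $\mathcal E$ is a fraction $O(M^{-1/2})$ of $G^*$. It follows that $\mathcal E$ contributes at most $\delta/8$ to $\operatorname{avg}y$.

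The points with $y\le\delta/8$ also contribute at most $\delta/8$. By the fourth moment bound, so do the points with $y>C\delta^{-1/3}$. Split the remaining points into $O(\log(1/\delta))$ dyadic ranges of $y$. We obtain $t\in[\delta/8,C\delta^{-1/3}]$ and $J\subset G^*\setminus\mathcal E$ such that $y\ge t$ on $J$ and $t|J|\ge c\delta n/\log(1/\delta)$.

Put $\lambda=\min(t,1)/48$. For small $\delta_0$,
$$|u_h|\ge3\lambda M\ \text{ on }J,\qquad \lambda\ge\delta/384,\qquad \lambda|J|\ge\delta^{3/2}n. \tag{3}$$

*Step 3: comparing $g$ with $g+h$.* Fix a point $w_0$ in the support of the noise law. For $\theta\in J$ let
$$I_\theta=-\operatorname{sgn}(u_h(\theta))\,[\lambda,2\lambda]-w_0/M .$$
Suppose $u_g(\theta)/M\in I_\theta$. By (3), the numbers $u_g(\theta)+w_0$ and $u_{g+h}(\theta)+w_0$ have opposite signs and modulus at least $\lambda M$. The laws of $Y(\theta)$ under the two images then differ in total variation by at least
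$$\tau=\mathbb P\big(|W-w_0|<\delta M/384\big).$$
Their Bhattacharyya coefficient is at most $\sqrt{1-\tau^2}\le e^{-\tau^2/2}$. At every other frequency it is at most one.

By Lemma 7 there are at least $\delta^{7/4}n$ frequencies of the first kind, except with probability $\exp(-\delta^{7/4}n)$. Given $g$, apply Markov's inequality to the square root of the likelihood ratio. This gives
$$\mathbb P(g+h\text{ is at least as likely as }g)\le2\exp(-\tau^2\delta^{7/4}n/2). \tag{4}$$

*Step 4: the union bound.* By Lemma 4, $\log|\mathcal H_\delta|\le C\delta^2n\log^2(1/\delta)$. We claim that
$$C\delta^{1/4}\log^2(1/\delta)\le\tau^2/4 .$$
If $\delta\ge M^{-1/2}$, then $\tau\ge1/2$ for large $M$, and the claim holds by the choice of $\delta_0$. If $\delta<M^{-1/2}$, the left side tends to zero, while $\tau\ge\tau_0:=\mathbb P(|W-w_0|<1/768)>0$.

Sum (4) over $h$ and over the $O(\log M)$ values of $\delta$. Since $\delta^{7/4}n\ge cM^{1/4}$, the total is at most $C\log M\cdot\exp(-c\tau_0^2M^{1/4})$, which tends to zero. ∎

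### C. Uniqueness and optimality

**Corollary IV.3.** *Fix $2\le A\le256$ and let $W=0$. There is a constant $r$ such that the following holds as $M\to\infty$, with $N\ge rM$ a power of two. A fraction $1-o(1)$ of the images in $\{0,\dots,A-1\}^{M\times M}$ share their sign pattern on $G_N$ with no other image in this set.*

*Proof.* Apply Theorem IV.2 to the uniform pixel law. The decoder is correct on a set $\mathcal S$ of $(1-o(1))A^n$ images, and these have distinct patterns. Each of the $o(A^n)$ other images shares its pattern with at most one element of $\mathcal S$. ∎

Some exceptions are unavoidable, since $g$ and $2g$ have the same signs.

The order $N^2\asymp M^2$ cannot be improved. Any decoder has at most $2^{N^2}$ possible outputs. Its probability of success is therefore at most $2^{N^2}p_{\max}^n$, where $p_{\max}<1$ is the largest atom of the pixel law.

## V. Conclusions

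For i.i.d. digital images and power-of-two DFT sizes, $\Theta(M^2)$ undithered signs are necessary and sufficient for exact reconstruction with high probability. This remains true under i.i.d. noise of any fixed known law. The proof gives no numerical value of $r$, because Lemma 2 is qualitative, and we report no simulations. The best value of $r$, a polynomial-time second stage, and images with dependent pixels are left open.

## Appendix

### A. Proof of lemmas for the first stage

Let $H$ be the space of real functions in $L^2(\mathbb R^2)$ with spectrum in $[0,1]^2\cup[-1,0]^2$. Scale its inner product so that $e_x=K(\cdot-x)$ satisfies $h(x)=\langle h,e_x\rangle$. The space $H$ consists of analytic functions and is closed under differentiation. The map $x\mapsto e_x$ is smooth. Finitely many distinct $e_x$ are linearly independent, since a nonzero exponential sum cannot vanish on a square.

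We use the following notion of dimension [10]. Consider a Hilbert space made of identical blocks indexed by $\mathbb Z^2$, with block projections $\Pi_k$. An example is $L^2(\mathbb R^2)$ cut into unit squares. Call a random closed subspace, operator, or point set *stationary* if it depends measurably on the underlying fields and equivariantly under integer translations.

For a stationary subspace $V$ with orthogonal projection $P_V$, put
$$\dim V=\mathbb E\operatorname{tr}(\Pi_0P_V\Pi_0).$$
Then $\dim H<\infty$, because $P_H$ is convolution with a multiple of $K$. For a stationary point set $X$, listed square by square, $\dim\ell^2(X)$ is the mean number $\operatorname{dens}X$ of points per square. We need three properties.

**(D1)** Dimension is additive over orthogonal sums, and $\dim V=0$ only if $V=0$ almost surely. This is immediate from the definition and stationarity.

**(D2)** For a bounded stationary operator $T$ on $V$, we have $\dim V=\dim\ker T+\dim\overline{\operatorname{ran}T}$. Indeed, let $S$ be the partial isometry in the polar decomposition of $T$. Stationarity gives $\sum_k\mathbb E\|\Pi_kS\Pi_0\|_{HS}^2=\sum_k\mathbb E\|\Pi_0S\Pi_k\|_{HS}^2$. The two sides are the dimensions of its initial and final spaces.

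**(D3)** Let $V_j,V\subset H\oplus H$ be stationary. If almost surely $P_{V_j}y\to0$ for all $y\perp V$, then $\dim V\ge\limsup\dim V_j$. Indeed, $\limsup\|P_{V_j}y\|\le\|P_Vy\|$ for every $y$. Apply the reverse Fatou lemma to the trace, which is dominated by that of $H\oplus H$.

**Lemma 1.** *Almost surely, no nonzero $h\in H$ vanishes on $Z=\{x\in\mathbb R^2:f(x)=0\}$.*

*Proof.* Almost surely $Z\ne\emptyset$, by ergodicity, and $\nabla f\ne0$ on $Z$, by Bulinskaya's lemma [17]. So $Z$ is a union of smooth curves. Let $U=\{h\in H:h|_Z=0\}$. For $z\in Z$ put
$$\nu_z=\nabla f(z)/|\nabla f(z)|^2,\qquad L_h(z)=\nu_z\cdot\nabla h(z).$$
For $h\in U$ we have $\nabla h=L_h\nabla f$ on $Z$.

*Step 1: linear relations among zeros.* In each half-open unit square, enumerate a countable dense subset of its intersection with $Z$, by a stationary rule. Let $X_m$ consist of those of the first $m$ points of each square at which $|\nabla f|\ge1/m$. By the Plancherel–Pólya inequality, $h\mapsto h|_{X_m}$ and $h\mapsto L_h|_{X_m}$ are bounded maps from $H$ to $\ell^2(X_m)$.

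Define
$$C_m=\Big\{a\in\ell^2(X_m):\sum_za_ze_z=0\Big\}.$$
Let $A_m$ be the union of the supports of the elements of $C_m$, and let $A_\infty=\bigcup_mA_m$. By (D2),
$$\operatorname{dens}X_m\le\dim C_m+\dim H\le\operatorname{dens}A_m+\dim H .$$
So the increasing sets $X_m\setminus A_\infty$ have density at most $\dim H$. All but finitely many enumerated points of each square therefore lie in $A_\infty$. Since $Z$ has no isolated points, $A_\infty$ is dense in $Z$.

*Step 2: moving the zeros.* Let $f_1$ be an independent copy of $f$. Let $U_t$ be the subspace of $H$ that vanishes on the zeros of $f+tf_1$. This field has the law of a multiple of $f$, so $\dim U_t=\dim U$. By (D2), for $t\ne0$ the space
$$V_t=\{(h,k)\in H\oplus H:\ h\in U,\ h+tk\in U_t\}$$
has dimension $2\dim U$.

For $z\in Z$ and small $t$, the implicit function theorem gives a zero $z_t=z-tf_1(z)\nu_z+o(t)$ of $f+tf_1$. The functional
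$$(h,k)\mapsto \frac{h(z_t)-h(z)}t+k(z_t)$$
vanishes on $V_t$. As $t\to0$, it converges in norm to $k(z)-f_1(z)L_h(z)$. Put
$$V=\{(h,k):\ h\in U,\ k=f_1L_h\text{ on }Z\}.$$
The orthogonal complement of $V$ is the closed span of the vectors that represent these limit functionals and the functionals $h(z)$. So (D3), along a sequence $t\to0$, gives $\dim V\ge2\dim U$.

The map $(h,k)\mapsto h$ from $V$ to $U$ has kernel $0\oplus U$. By (D1) and (D2), its range is almost surely dense in $U$.

*Step 3: conclusion.* Fix an $f$ for which this density holds for almost every $f_1$. Fix also $a\in C_m$. For $(h,k)\in V$,
$$\sum_za_zf_1(z)L_h(z)=\sum_za_zk(z)=0 .$$
Almost surely $af_1\in\ell^2(X_m)$, so the left side is continuous in $h$ and vanishes on all of $U$.

For fixed $h\in U$, the left side is a Gaussian variable with variance $\|\sum_za_zL_h(z)e_z\|^2$. This variance must be zero. Thus multiplication by $L_h$ preserves the closed space $C_m$.

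The sequence $L_h|_{X_m}$ is square summable. For $b\neq0$, its level set $\{L_h=b\}$ is therefore finite, and the indicator of this set is a uniform limit of polynomials in $L_h$. Hence $a\cdot1_{\{L_h=b\}}$ is a finitely supported element of $C_m$, and so it is zero.

We conclude that $L_h=0$ on $A_\infty$, and hence that $\nabla h=0$ on $Z$. So $U$ is closed under differentiation. All derivatives of any $h\in U$ vanish at a point of $Z$, and $h=0$ by analyticity. ∎

**Lemma 2.** *For every $\epsilon>0$ there are points $x_1,\dots,x_s$ and a table $\psi$ satisfying (2).*

*Proof.* Let $\Gamma(x,y)$ be the conditional covariance of $f$ given its signs at all rational points. It is almost surely continuous, since local suprema of $|f|$ are square integrable.

Conditioning a Gaussian vector on a convex set does not increase the variance of any linear functional [12, Theorem 5.1]. Apply this to finitely many signs, and pass to the limit by martingale convergence and continuity. Almost surely, for all finite families of points $y_i$ and scalars $a_i$,
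$$\sum_{i,j}a_ia_j\Gamma(y_i,y_j)\le\Big\|\sum_ia_ie_{y_i}\Big\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\Big|\sum_ia_i\Gamma(y_i,0)\Big|\le\Gamma(0,0)^{1/2}\Big\|\sum_ia_ie_{y_i}\Big\|.$$
Hence $\Gamma(\cdot,0)\in H$.

The field $f$ changes sign at every point of $Z$. Every continuous function with the same signs at rational points therefore vanishes on $Z$. So $\Gamma(\cdot,0)$ vanishes on $Z$, and Lemma 1 gives $\Gamma(0,0)=0$. By martingale convergence, the conditional mean of $f(0)$ given sufficiently many signs satisfies (2). ∎

**Lemma 3.** *Let $M\to\infty$ and $y_i^{(M)}\to y_i$ for $0\le i\le s$. Put*
$$F_\theta=\frac{\sqrt2}{\sigma M}\big(u_{g^\circ}(\theta+y_i^{(M)}/M)\big)_i,\qquad F=(f(y_i))_i .$$
*If $\Psi$ is measurable, has polynomial growth, and is almost surely continuous at $F$, then $\operatorname{avg}_{G_N}\Psi(F_\theta)\to\mathbb E\Psi(F)$ in probability.*

*Proof.* Take $\theta,\theta'$ independent and uniform on $G_N$, and condition on them. The covariances of $(F_\theta,F_{\theta'})$ are built from two kinds of terms. The first are Riemann sums converging to $K(y_i-y_j)$. The second have the form $n^{-1}\sum_k\cos(k\cdot\varphi)$, where $\varphi$ is within $O(1/M)$ of $2\theta$, $2\theta'$, or $\theta\pm\theta'$. These are bounded by $1/(M|\sin(\varphi_1/2)|)$ and tend to zero in probability.

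Each pixel contributes $O(1/M)$. By Lindeberg's theorem, the pair converges in law to two independent copies of $F$. Its coordinates are uniformly sub-Gaussian. Hence the mean of $\operatorname{avg}\Psi(F_\theta)$ converges to $\mathbb E\Psi(F)$, and its variance tends to zero. ∎

### B. Proof of lemmas for the second stage

**Lemma 4.** *For small $\delta\ge1/(2M)$, we have $\log|\mathcal H_\delta|\le C\delta^2n\log^2(1/\delta)$.*

*Proof.* The map $h\mapsto v_h$ is injective, so we count the polynomials $v=v_h$. Let $m=\lceil64\delta^2n\log(1/\delta)\rceil$. Draw $m$ independent symbols. Each is the signed point $(\theta,\operatorname{sgn}v(\theta))$ with probability $|v(\theta)|/(\delta M|G^*|)$, for $\theta\in G^*$, and is blank with the remaining probability.

The sum over the nonblank symbols
$$\frac{\delta M}m\sum_i\operatorname{sgn}v(\theta_i)\cos(k\cdot\theta_i)$$
is an unbiased estimate of the $k$th coefficient of $v$. By Hoeffding's inequality, its error is at least $1/4$ with probability at most $2\delta^2$. There are at most $9n$ coefficients. So for some multiset of symbols, rounding to $\frac12\mathbb Z$ recovers all but at most $18\delta^2n$ of them.

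Thus $v$ is determined by the multiset, together with the positions and values of the exceptional coefficients. There are at most $\binom{2|G^*|+m}m\le(C/\delta^2)^m$ multisets. There are at most $(C/\delta^2)^{18\delta^2n}$ choices for the exceptions. ∎

In Lemmas 5 and 6, $\ell$ is a sufficiently large integer, $Q\in[8\ell,32\ell]$ is a power of two, and $a$ is odd.

**Lemma 5.** *For all real $\phi$ and $0\le t\le\ell^{40}$,*
$$\sum_{0\le l<\ell}\|t\cos(2\pi al/Q+\phi)\|_{\mathbb T}^2\ge c\min(t^2\ell,\ell^{1/2}).$$

*Proof.* We have $\|2a/Q\|_{\mathbb T}\ge2/Q\ge1/(16\ell)$. Summing a geometric series gives, uniformly in $\phi$,
$$\sum_{0\le l<\ell/2}\cos^2(2\pi al/Q+\phi)\ge c\ell. \tag{5}$$
This settles the case $t\le1/2$.

Let $t>1/2$. By Dirichlet's theorem there is an integer $1\le D\le\ell^{1/10}$ with $\|aD/Q\|_{\mathbb T}\le\ell^{-1/10}$. This distance is nonzero, because $a$ is odd and $D<Q$. So $\beta=2|\sin(\pi aD/Q)|$ lies in $[c/\ell,C\ell^{-1/10}]$.

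Let $k\ge1$ be minimal with $t\beta^k\le1/4$. Then $k\le C$. Let $b$ be the largest integer with $b\le\ell^{4/5}$ and $bt\beta^k\le1/4$. Since $t\beta^{k-1}>1/4$, we have $b\beta<1$ and $bt\beta^k\ge c\ell^{-1/5}$. It follows from $b\beta<1$ that $2|\sin(\pi abD/Q)|\in[b\beta/2,b\beta]$.

Take $k-1$ differences of the sequence $t\cos(2\pi al/Q+\phi)$ with step $D$, and one with step $bD$. The result is a sinusoid of the same frequency, with amplitude in $[c\ell^{-1/5},1/4]$. For $l<\ell/2$ it uses only terms with index less than $\ell$. By (5), the sum of its squared distances to $\mathbb Z$ over this range is at least $c\ell^{3/5}$. By the triangle inequality, that sum is at most $4^k$ times the sum in the statement. ∎

**Lemma 6.** *Let $g_0,\dots,g_{\ell-1}$ be i.i.d. pixels, let $\zeta$ be an independent standard Gaussian vector in $\mathbb C=\mathbb R^2$, and put $\eta=\ell^{-32}$. Let $\rho$ be the density of*
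$$\ell^{-1/2}\sum_l(g_l-\mu)e^{2\pi ial/Q}+\eta\zeta .$$
*There are constants $c_0,s_0>0$ and a probability density $\rho'$ such that*
$$\rho\le(1+\ell^{-16})\rho',\qquad \rho'\ge c_0\gamma,$$
*where $\gamma$ is the density of $N(0,s_0^2I_2)$.*

*Proof.* By (5), the covariance $\Sigma$ of the first summand has eigenvalues in $[c,C]$. Let $\Delta$ be the difference between two atoms of the pixel law. The characteristic function of a pixel, at $y$, has modulus at most $\exp(-c\|\Delta y/2\pi\|_{\mathbb T}^2)$. Lemma 5 then gives
$$|\hat\rho(\xi)|\le\exp\big(-c\min(|\xi|^2,\ell^{1/2})\big)\qquad\text{for }|\xi|\le\ell^{40}.$$
For larger $|\xi|$ we use $|\hat\rho(\xi)|\le e^{-\eta^2|\xi|^2/2}$. For $|\xi|\le\ell^{1/20}$, Taylor expansion gives
$$|\hat\rho(\xi)-e^{-\xi^\top\Sigma\xi/2}|\le C\ell^{-1/2}(1+|\xi|^3).$$
By Fourier inversion, $\rho$ is uniformly within $C\ell^{-1/4}$ of the $N(0,\Sigma)$ density.

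For a small constant $c_1$, that density is at least $c\ell^{-1/8}$ on the disc $\mathcal D$ of radius $c_1\sqrt{\log\ell}$. So $\rho$ is at least half of it on $\mathcal D$.

Choose $s_0$ so that $s_0^2I\preceq\Sigma$ and $\int_{\mathcal D^c}\gamma\le\ell^{-16}$. Then $\rho\ge2c_0\gamma$ on $\mathcal D$, for some constant $c_0\le1/2$. Let $\rho'$ be the normalization of $\rho+2c_0\gamma1_{\mathcal D^c}$. ∎

**Lemma 7.** *Let $M$ be large, let $\delta\ge1/(2M)$ be sufficiently small, and let $\delta^2\le\lambda\le1$. Let $J\subset G^*$ satisfy $\lambda|J|\ge\delta^{3/2}n$ and $|u_{\mathbf 1}|\le M$ on $J$. For each $\theta\in J$, let $I_\theta\subset[-1,1]$ be a fixed interval of length $\lambda$. Then, with probability at least $1-\exp(-\delta^{7/4}n)$, there are at least $\delta^{7/4}n$ points $\theta\in J$ with $u_g(\theta)/M\in I_\theta$.*

*Proof.* *Step 1: aliasing.* Let $p$ be the largest power of two not exceeding $M\delta^{1/8}$, and put
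$$\ell=\lfloor M/p\rfloor,\qquad Q=N_0/p,\qquad q=pM .$$
Then $\ell\asymp\delta^{-1/8}$, $8\ell\le Q\le32\ell$, and $n/2\le\ell q\le n$.

Partition $G^*$ according to the odd residue $a$ of $j_1$ modulo $Q$. Choose the class that contains the most points of $J$. Call the set of these points $J_1$, and put $m=|J_1|$. Then
$$\lambda m\ge c\delta^{13/8}n,\qquad m\le pN_0\le16q. \tag{6}$$

For $k\in B=\{0,\dots,p-1\}\times\{0,\dots,M-1\}$, define
$$X_k=\ell^{-1/2}\sum_{0\le l<\ell}g^\circ_{k+(lp,0)}\,e^{2\pi ial/Q}.$$
These $q$ variables use disjoint sets of pixels, so they are i.i.d. On the chosen class, $e^{ip\theta_1}=e^{2\pi ia/Q}$. Therefore the vector $u=(u_g(\theta)/M)_{\theta\in J_1}$ can be written as
$$u=TX+R,\qquad (Tx)(\theta)=\frac{\sqrt\ell}M\operatorname{Re}\sum_{k\in B}x_ke^{ik\cdot\theta}.$$
Here $R$ collects the mean and the unused pixels, and is independent of $X$. The exponentials indexed by $B$ are orthogonal on the class, so $\|T\|^2\le\ell pN_0/n\le16$.

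*Step 2: smoothing.* Let $X'_k=X_k+\eta\zeta_k$, with independent $\zeta_k$ as in Lemma 6, and let $u'=TX'+R$. Except with probability $e^{-q}$,
$$\|u'-u\|^2\le C\eta^2q\le C\delta^8n. \tag{7}$$
On this event, $|u'-u|>\lambda/3$ at no more than $C\delta^4n$ points.

The linear map $g\mapsto u$ has norm at most $N_0/M\le16$. The entries of $\mathbb Eu$ are bounded by $255$, by the hypothesis on $J$. Hoeffding's inequality and a $1/2$-net of the unit sphere give $\|u\|^2\le Cm$, except with probability $e^{-m}$. With (6) and (7), this gives $\|u'\|^2\le C_1m$.

Call $\theta$ a *hit* if $u'(\theta)$ lies in the middle third of $I_\theta$. For a small constant $c_2$, we bound the probability of
$$\mathcal B=\{\|u'\|^2\le C_1m,\text{ and there are at most }c_2\lambda m\text{ hits}\}.$$

*Step 3: extracting a Gaussian vector.* By Lemma 6, we may replace the density of each $X'_k$ by $\rho'$. The cost in probability is a factor of at most $(1+\ell^{-16})^q\le\exp(C\delta^2n)$.

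Under the new law, each $X'_k$ is independently drawn from $\gamma$ with probability $c_0$, and from another law otherwise. Except with probability $e^{-cq}$, the set $B_1$ of Gaussian indices has at least $c_0q/2$ elements.

Condition on such a set $B_1$, on the other $X_k'$, and on $R$. Then $u'$ is Gaussian. Its covariance has norm at most $16s_0^2$, and each diagonal entry equals $s_0^2\ell|B_1|/n\ge c_3$, for a constant $c_3>0$.

Conditioning a Gaussian vector with covariance $\Lambda$ on coordinate $j$ lowers the trace of its covariance by $(\Lambda^2)_{jj}/\Lambda_{jj}\le\|\Lambda\|$. It does not increase the norm. We can therefore choose $m'=\lceil c_3m/(32s_0^2)\rceil$ points $\theta^{(1)},\dots,\theta^{(m')}$ greedily, each with conditional variance at least $c_3/2$ given the earlier ones. Write
$$u'(\theta^{(j)})=b_j+\sigma_j\xi_j .$$
Here the $\xi_j$ are i.i.d. standard normal, $\sigma_j\in[c,C]$, and $b_j$ is a function of $\xi_1,\dots,\xi_{j-1}$.

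*Step 4: counting hits.* Except with probability $e^{-m'}$, we have $\sum_j\xi_j^2\le10m'$. On $\mathcal B$ this implies $\sum_jb_j^2\le Cm'$. So $|b_j|\le C_2$ for at least $m'/2$ indices, where $C_2$ is a constant.

Whenever $|b_j|\le C_2$, the conditional probability of a hit at step $j$ is at least $c_4\lambda$, for a constant $c_4>0$. Let $S$ be the number of hits among the chosen points. Taking successive conditional expectations gives
$$\mathbb E\exp\Big(-S+\tfrac12c_4\lambda\,\#\{j:|b_j|\le C_2\}\Big)\le1 .$$
Choose $c_2$ with $c_2m\le c_4m'/8$. By Markov's inequality, the conditional probability of $\mathcal B$ is at most $e^{-m'}+e^{-c_4\lambda m'/8}$.

Collect the exceptional probabilities and use (6). Their sum is at most
$$5\exp\big(C\delta^2n-c\delta^{13/8}n\big)\le\exp(-\delta^{7/4}n).$$
Outside these events, $u(\theta)\in I_\theta$ for at least $c\delta^{13/8}n-C\delta^4n\ge\delta^{7/4}n$ points. ∎
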